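\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\dec}{\mathsf{d}}
\newcommand{\x}{\hat{\mathsf{x}}}
\newcommand{\Li}{\mathsf{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cR}{\mathscr{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sequential Joint Detection and Estimation:\\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sequential problem of detecting a Gaussian parameter and
estimating it when it is found present. Yilmaz, Moustakides and Wang showed
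that it is optimal to stop once the energy of the observed regressors reaches
a fixed threshold. We prove their theorem in full without computing a single
derivative or tail integral. One identity for the cost gives the optimum
estimator and detector. Applied to an experiment with two samples, the same
identity gives the monotonicity on which the stopping rule rests.
\end{abstract}

\section{Introduction}

Let the pairs $(y_t,h_t)$ arrive one at a time and satisfy
\[
y_t=xh_t+w_t,\qquad t=1,2,\ldots,
\]
where $\{w_t\}$ is noise and the unobserved parameter $x$ obeys one of the
hypotheses
\[
\Hyp_0:~x=0,\qquad\qquad \Hyp_1:~x\text{ has density }\varphi .
\]
One may think of a receiver that knows its channel gains $h_t$ but does not
know whether a signal $x$ was sent. It must choose a hypothesis and, if it
chooses $\Hyp_1$, estimate $x$, using as few samples as a prescribed accuracy
permits.

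For a fixed sample size, joint detection and estimation goes back to Middleton
and Esposito (1968). The sequential problem studied here was posed and solved
by Yilmaz, Moustakides and Wang (2015), cited below as YMW. The difficult part
of their proof is their Lemma~3, on the optimal cost as a function of the
energy $\sum h_t^2$. They locate the boundary of the decision region through
an implicit equation, differentiate the cost, evaluate the resulting Gaussian
integrals, and estimate the growth of the boundary to find the limiting cost.
Their earlier note, Yilmaz, Moustakides and Wang (2013), writes out the
differentiation in a special case. Yilmaz, Guo and Wang (2014) adapt the
result to spectrum sensing. The general theorem of Yilmaz, Li and Wang (2016)
covers many more models, but it leaves the stopping rule as the first time the
optimal cost is small enough, and does not supply the monotonicity that turns
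this into an energy threshold. Reinhard and Zoubir (2026) survey the area,
including formulations that minimize the expected sample size.

Our purpose is to remove these computations. To compare two energies $U<U'$,
we take two samples, of energies $U$ and $U'-U$, and find the exact price of
ignoring the second. The price is visibly nonnegative, and it is easy to tell
when it vanishes. Continuity and the limiting cost follow from one application
of dominated convergence, once the cost is written under $\Hyp_1$ in terms of
the posterior mean and variance.

The theorem, the optimum procedures and the closing comparison of stopping
times are due to YMW. Our tools are classical: the Savage--Dickey density
ratio (Dickey and Lientz (1970)), the excess risk formula for binary decisions
(see Devroye, Gy\"orfi and Lugosi (1996), Chapter~2), and the principle that a
further observation cannot hurt, and helps if it may change the best action
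(Blackwell (1953), Good (1967)). We prove what we need of each. The
contribution is their combination into a short proof, which to our knowledge
has not appeared before.

Let $\cF_t$ be generated by $(y_n,h_n)$, $n\le t$, and $\cH_t$ by $h_n$,
$n\le t$, with $\cF_0$ and $\cH_0$ trivial. We keep the setting of YMW.

\medskip
\noindent{\sc Assumptions:}
i)~The $w_t$ are i.i.d.\ $\cN(0,\sigma^2)$, and $\{w_t\}$, $\{h_t\}$, $x$ are
mutually independent.
ii)~$\varphi$ is the $\cN(\mu_x,\sigma_x^2)$ density; $\mu_x$ and
$\sigma,\sigma_x>0$ are known.
iii)~$\sum_t h_t^2=\infty$ almost surely. The law of $\{h_t\}$, common to both
hypotheses, is otherwise arbitrary.
iv)~A strategy is a triplet $(T,d_T,\hat x_T)$ made of an $\{\cH_t\}$-stopping
time, an $\cF_T$-measurable decision in $\{0,1\}$ and an $\cF_T$-measurable
real estimate.

\medskip
We write $\Pro_i,\Exp_i$ for probability and expectation under $\Hyp_i$,
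including the randomness of $x$ when $i=1$. As in YMW, $z^-=\min\{z,0\}$.

\section{Problem formulation}

Fix weights $c_0,c_1,c_e\ge0$. A triplet is charged for false alarms, for
misses and for squared error, a miss counting as the estimate $0$:
\begin{multline*}
\cC(T,d_T,\hat x_T)=c_0\Pro_0(d_T=1\mid\cH_T)+c_1\Pro_1(d_T=0\mid\cH_T)\\
+c_e\Exp_1\big[(\hat x_T-x)^2\ind{d_T=1}+x^2\ind{d_T=0}\bigm|\cH_T\big].
\end{multline*}
The last term is omitted when $c_e=0$. Given $C>0$, the problem is to
\begin{equation}
\text{minimize }T\quad\text{subject to}\quad\cC(T,d_T,\hat x_T)\le C.
\label{eq:problem}
\end{equation}
The minimum is pathwise: a solution must meet the constraint and must, almost
surely, stop no later than any other triplet that meets it. Two constants will
recur,
\[
K=c_1+c_e(\mu_x^2+\sigma_x^2),\qquad
C_{\max}=\min\{c_0,\,c_1+c_e\mu_x^2\}+c_e\sigma_x^2 .
\]
The first is the cost of always choosing $\Hyp_0$. The second will turn out to
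be the least cost attainable without data.

\section{Optimum solution}

We first compute the posterior law of $x$, which supplies the estimator. Next
we introduce the detector and derive the cost identity. The stopping time
comes last.

\subsection{Optimum estimation}

Put $\kappa=\sigma^2/\sigma_x^2$ and
\begin{equation}
U_t=\sum_{n=1}^t h_n^2,\qquad V_t=\sum_{n=1}^t y_nh_n,\qquad
\x_t=\frac{V_t+\mu_x\kappa}{U_t+\kappa},\qquad
s_t=\frac{\sigma^2}{U_t+\kappa}.
\label{eq:est}
\end{equation}
Let $\Li_t$ be the likelihood ratio of $\Hyp_1$ to $\Hyp_0$ for
$y_1,\ldots,y_t$ given $\cH_t$, with $x$ integrated out.

\begin{lemma}\label{lem:post}
Under $\Hyp_1$, the law of $x$ given $\cF_t$ is $\cN(\x_t,s_t)$, and the law
of $\x_t$ given $\cH_t$ is $\cN(\mu_x,\sigma_x^2-s_t)$. Moreover,
\begin{equation}
\Li_t=\varphi(0)\sqrt{2\pi s_t}\;e^{\x_t^2/(2s_t)}.
\label{eq:L}
\end{equation}
\end{lemma}

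\begin{proof}
The likelihood ratio of $x=z$ to $x=0$ is
$\ell(z)=e^{(2zV_t-z^2U_t)/(2\sigma^2)}$. By Bayes' rule the posterior density
is $p(z)=\ell(z)\varphi(z)/\Li_t$. As a function of $z$ this is proportional
to $e^{-(z-\x_t)^2/(2s_t)}$, which proves the first claim. Setting $z=0$ gives
$\Li_t=\varphi(0)/p(0)$, which is \eqref{eq:L}. Finally, given $\cH_t$, the
variable $\x_t=\Exp_1[x\mid\cF_t]$ is affine in $(x,w_1,\ldots,w_t)$ and hence
Gaussian. Its mean is $\mu_x$, and its variance is $\sigma_x^2-s_t$ by the law
of total variance.
\end{proof}

In particular, for any $\cF_t$-measurable estimate $\hat x_t$,
\begin{equation}
\Exp_1\big[(\hat x_t-x)^2-x^2\bigm|\cF_t\big]=(\hat x_t-\x_t)^2-\x_t^2,
\label{eq:square}
\end{equation}
so the candidate estimator is $\x_t$.

\subsection{Optimum detection}

Define
\begin{equation}
D_t=\frac{c_0}{\Li_t}-c_1-c_e\x_t^2,\qquad
\dec_t=\ind{D_t\le0}=\ind{c_0\le\Li_t(c_1+c_e\x_t^2)}.
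\label{eq:det}
\end{equation}
Let $Z$ be standard normal and, for $U\ge0$, set
\begin{equation}
\begin{gathered}
\cG(U)=\Exp\left[\left(\frac{c_0\,e^{-m^2/(2s)}}{\varphi(0)\sqrt{2\pi s}}
-c_1-c_em^2\right)^{\!-}\right],\\
\text{where}\quad s=\frac{\sigma^2}{U+\kappa},\qquad
m=\mu_x+Z\sqrt{\sigma_x^2-s}.
\end{gathered}
\label{eq:G}
\end{equation}
Lemma~\ref{lem:post} and a change of measure give
\begin{equation}
\cG(U_t)=\Exp_1[D_t^-\mid\cH_t]
=\Exp_0\big[\big(c_0-\Li_t(c_1+c_e\x_t^2)\big)^-\bigm|\cH_t\big].
\label{eq:Gcond}
\end{equation}
The last expression is the one by which YMW define $\cG$, so the two functions
are the same. Write $\cR(U)=K+\cG(U)$. The following identity shows that
$\cR(U)$ is the least cost attainable with energy $U$, and says exactly how
much any other rule loses.

\begin{lemma}\label{lem:id}
Every triplet satisfies, on $\{T<\infty\}$,
\begin{equation}
\cC(T,d_T,\hat x_T)=\cR(U_T)
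+\Exp_1\big[\,|D_T|\ind{d_T\ne\dec_T}
+c_e(\hat x_T-\x_T)^2\ind{d_T=1}\bigm|\cH_T\big].
\label{eq:id}
\end{equation}
Hence $\cC(T,d_T,\hat x_T)\ge\cR(U_T)=\cC(T,\dec_T,\x_T)$.
\end{lemma}

\begin{proof}
On the event $\{T=t\}\in\cH_t$, conditioning on $\cH_T$ is conditioning on
$\cH_t$, and $d_T,\hat x_T$ agree with $\cF_t$-measurable variables
$d_t,\hat x_t$. So we may take $T=t$. Since $\Li_t>0$, we have
$\Pro_0(d_t=1\mid\cH_t)=\Exp_1[\Li_t^{-1}\ind{d_t=1}\mid\cH_t]$. Subtracting
$K=\Exp_1[c_1+c_ex^2\mid\cH_t]$ from the cost and then using
\eqref{eq:square}, we obtain
\begin{align*}
\cC(t,d_t,\hat x_t)-K
&=\Exp_1\Big[\Big(\frac{c_0}{\Li_t}-c_1
 +c_e\big\{(\hat x_t-x)^2-x^2\big\}\Big)\ind{d_t=1}\Bigm|\cH_t\Big]\\
&=\Exp_1\big[\big(D_t+c_e(\hat x_t-\x_t)^2\big)\ind{d_t=1}\bigm|\cH_t\big].
\end{align*}
The integrands have integrable lower bounds, so this holds even if the cost is
infinite. Now substitute $D_t\ind{d_t=1}=D_t^-+|D_t|\ind{d_t\ne\dec_t}$ and
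apply \eqref{eq:Gcond}.
\end{proof}

\subsection{Optimum stopping time}

It remains to find the energies $U$ for which $\cR(U)\le C$.

\begin{lemma}\label{lem:R}
Assume $c_1+c_e>0$.

{\rm i)} $\cR$ is continuous on $[0,\infty)$, with $\cR(0)=C_{\max}$ and
$\lim_{U\to\infty}\cR(U)=0$.

{\rm ii)} If $0\le U<U'$ then $\cR(U')\le\cR(U)$, and equality forces $c_e=0$
and $\cR(U)=c_0$.
\end{lemma}

\begin{proof}
i) The integrand in \eqref{eq:G} is continuous in $U$, and its absolute value
is at most $c_1+c_e(|\mu_x|+\sigma_x|Z|)^2$. At $U=0$ we have $s=\sigma_x^2$
and $m=\mu_x$, so it equals $(c_0-c_1-c_e\mu_x^2)^-=C_{\max}-K$. As
$U\to\infty$ we have $s\to0$ and $m\to\mu_x+\sigma_xZ$, which is almost surely
nonzero. Thus $e^{-m^2/(2s)}/\sqrt s\to0$, and the integrand tends to
$-c_1-c_e(\mu_x+\sigma_xZ)^2$, whose mean is $-K$. Dominated convergence gives
the claims.

ii) The function $\cR$ does not depend on the law of $\{h_t\}$, so we may use
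Lemma~\ref{lem:id} with the deterministic gains $h_1=\sqrt U$,
$h_2=\sqrt{U'-U}$ and $h_t=1$ for $t>2$. The pair $(\dec_1,\x_1)$ costs
$\cR(U)$, whether it is announced at time $1$ or at time $2$. Applying
\eqref{eq:id} to the triplet $(2,\dec_1,\x_1)$ therefore gives
\begin{equation}
\cR(U)-\cR(U')=\Exp_1\big[\,|D_2|\ind{\dec_1\ne\dec_2}\big]
+c_e\Exp_1\big[(\x_1-\x_2)^2\ind{\dec_1=1}\big]\ \ge\ 0.
\label{eq:two}
\end{equation}

Suppose both terms vanish. Since $h_2>0$, the law of $\x_2$ given $\cF_1$ is a
nondegenerate Gaussian. Since $c_1+c_e>0$, formulas \eqref{eq:L} and
\eqref{eq:det} show that $D_2<0$ when $|\x_2|$ is large. Hence
$\Pro_1(D_2<0\mid\cF_1)>0$ almost surely. But the event $\{\dec_1=0,\,D_2<0\}$
is null, because the first term vanishes. So $\dec_1=1$ almost surely under
$\Pro_1$, and also under $\Pro_0$, as $\Li_1>0$. Next, $\x_2\ne\x_1$ almost
surely, so the vanishing of the second term gives $c_e=0$. The cost $\cR(U)$
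of $(\dec_1,\x_1)$ is then $c_0$.
\end{proof}

We can now prove the main result of YMW.

\begin{theorem}[Yilmaz, Moustakides and Wang]
Let $0<C<\min\{c_0,c_1+c_e\mu_x^2\}+c_e\sigma_x^2$. Then the equation
\begin{equation}
\cG(\gamma)=C-c_1-c_e(\mu_x^2+\sigma_x^2)
\label{eq:gamma}
\end{equation}
has a unique solution $\gamma$, and $\gamma>0$. The stopping time
\[
\T=\inf\{t>0:U_t\ge\gamma\}
\]
is almost surely finite, and the triplet $(\T,\dec_\T,\x_\T)$, with detector
\eqref{eq:det} and estimator \eqref{eq:est}, solves problem
\eqref{eq:problem}.
\end{theorem}

\begin{proof}
The hypothesis is $0<C<C_{\max}$, which implies $c_1+c_e>0$. Equation
\eqref{eq:gamma} reads $\cR(\gamma)=C$, and it has a root $\gamma>0$ by
Lemma~\ref{lem:R}\,i). By Lemma~\ref{lem:R}\,ii), a second root would force
$c_e=0$ and $C=c_0\ge C_{\max}$, which is excluded. As $\cR$ is nonincreasing,
it follows that
\[
\cR(U)\le C\quad\Longleftrightarrow\quad U\ge\gamma .
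\]
The $\{\cH_t\}$-stopping time $\T$ is finite by Assumption~iii), and
Lemma~\ref{lem:id} gives $\cC(\T,\dec_\T,\x_\T)=\cR(U_\T)\le C$. If
$(T,d_T,\hat x_T)$ also meets the constraint, the same lemma gives
$\cR(U_T)\le C$ on $\{T<\infty\}$. On that event $U_T\ge\gamma>0=U_0$, and
therefore $T\ge\T$ almost surely.
\end{proof}

\noindent{\sc Remark 1:}
The remaining range $C\ge C_{\max}$, which YMW also discuss, is settled by
Lemma~\ref{lem:id} with $T=0$. Here $\Li_0=1$ and $\x_0=\mu_x$, and the triplet
$(0,\dec_0,\x_0)$ costs $C_{\max}$, so no sample is needed.

\medskip
\noindent{\sc Remark 2:}
Lemma~\ref{lem:R} shows that $\cG$ is strictly decreasing when $c_e>0$.
Lemma~3 of YMW (arXiv version) asserts this for $c_e=0$ as well, but there the
exceptional case can occur. Take $\sigma=\sigma_x=1$, $\mu_x=0$, $c_0=1$,
$c_1=2$ and $c_e=0$. If $U_t\le3$ then $\Li_t\ge(1+U_t)^{-1/2}\ge1/2$, so
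$\dec_t=1$ whatever the data, and $\cR=1$ on all of $[0,3]$. The theorem is
unaffected, because $\cR$ can be flat only at the level $C_{\max}$.

\medskip
\noindent{\sc Remark 3:}
Identity \eqref{eq:id} also measures the loss from designing the detector and
the estimator separately. Pairing $\x_T$ with the likelihood ratio test
$\ind{c_0\le c_1\Li_T}$ costs more than $\cR(U_T)$ by exactly
\[
\Exp_1\big[\,|D_T|\,\ind{c_1<c_0/\Li_T\le c_1+c_e\x_T^2}\bigm|\cH_T\big].
\]

\end{document}
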